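# Optimal Online Eigenvector Regret from $\widetilde O(\sqrt T)$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the online eigenvector problem can be solved with far fewer matrix-vector products than it has rounds. Against an oblivious adversary, $O(\sqrt{T\log n}\,\log^2T)$ products with the cumulative gain matrix, in total, give the optimal expected regret $O(\sqrt{T\log n})$. The cost of average regret $\epsilon$ thus falls to $\widetilde O(\epsilon^{-1})$, from $\widetilde O(\epsilon^{-2.5})$ for the rank-1 sketch of matrix multiplicative weights and $\widetilde O(\epsilon^{-2})$ for randomized Oja. The main tool is a *probe*, made at a random time and scale, whose expected reward pays for the error of updating rarely. We also prove a high-probability version, and a lower bound that matches our count up to a factor $\log(1/\epsilon)$ over a wide range of dimensions.

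## 1 Introduction

In the online eigenvector problem, a player picks in each round $t\le T$ an action $X_t$ from the set $\Delta_n$ of real positive semidefinite $n\times n$ matrices of unit trace. Its reward is $\langle G_t,X_t\rangle=\operatorname{tr}(G_tX_t)$, where $G_t$ is symmetric and has operator norm at most 1. With $S_t=G_1+\dots+G_t$, the regret is
$$\mathrm{Reg}=\lambda_{\max}(S_T)-\sum_{t=1}^T\langle G_t,X_t\rangle .$$
Carmon, Duchi, Sidford and Tian (2019) attain the minimax rate $O(\sqrt{T\log n})$ by playing $X_t=\mathsf P_{u_t}(\eta S_{t-1})$, where
$$\mathsf P_u(Y)=\frac{e^{Y/2}uu^Te^{Y/2}}{u^Te^Yu}$$
and $u_t$ is uniform on the unit sphere. This rank-1 sketch touches the gains only by multiplying the current cumulative matrix by vectors. It reaches average regret $\epsilon$ with $\widetilde O(\epsilon^{-2.5})$ such products.

Work on this problem has aimed at making each round cheaper. Yet $\eta$ is about $T^{-1/2}$, so the argument of $\mathsf P_u$ hardly moves for $\sqrt T$ rounds at a time. We therefore ask:

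*Can a player who sees only products with the cumulative matrix attain optimal regret while making no product at all in most rounds?*

Formally, between rounds $t$ and $t+1$ the player may request products $S_tv$ for adaptively chosen $v\in\mathbb R^n$. It gets no other feedback, and it cannot return to earlier matrices. We count products over the whole game, under the following assumption.

**Assumption 1.** The gains are fixed before the player draws its randomness.

**The challenge of stale information.** The obvious approach is to update once in each block of $B$ rounds. This multiplies the regret by $\sqrt B$, because the adversary can hold the gain constant on each block. In fact, every player that makes its products at predetermined times needs $\Omega(\epsilon^{-2}\log n)$ of them.

**Our results.** Random timing gives a quadratic saving. For $T\ge C\epsilon^{-2}\log n$, the number of products for expected regret $\epsilon T$ is as follows.

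| Player | Products |
|---|---|
| Rank-1 sketch (Carmon et al., 2019) | $\widetilde O(\epsilon^{-2.5})$ |
| Randomized Oja (Buzaglo et al., 2026) | $\widetilde O(\epsilon^{-2})$ |
| **Corollary 1** | $O(\epsilon^{-1}\log n\,\log^2\frac1\epsilon)$ |
| Any player, for $2/\epsilon\le n\le e^{1/\epsilon}$ (**Theorem 4**) | $\Omega(\epsilon^{-1}\log n\,\log\frac1\epsilon)$ |

The lower bound $\Omega(\epsilon^{-1}\log n)$ holds for every $n\ge2$.

**Our approach.** A block is costly only if its gains are correlated, and a player who looks at a random moment can bet on that correlation. Diagonal gains $g_t\in[0,1]^n$ illustrate this. Let $p$ be the multiplicative weights vector at the start of a block, and let $h_t=g_t-\langle g_t,p\rangle\mathbf 1$. After a uniformly random round $s$ of the block, switch from $p$ to the entrywise product $p(1+h_s)$. The expected extra reward is
$$\frac1B\sum_{s<t}\langle h_sh_t,p\rangle\ \ge\ \frac1{2B}\Big\langle\Big(\sum_t h_t\Big)^2,p\Big\rangle-\frac12 .$$
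For $\eta=1/(2B)$ this cancels the variance term in the usual regret bound, leaving $2B\log n+\frac12\lceil T/B\rceil$. Hence $O(\epsilon^{-1}\log n)$ products suffice for diagonal gains.

General matrices present two obstacles. First, $\Delta_n$ is curved, so a bet carries a quadratic penalty. We control it by randomizing the time scale of the bet, and our lower bound shows that it has a real cost. Second, one evaluation of the sketch takes about $\epsilon^{-1/2}$ products, and a matrix that has gone by cannot be multiplied again. We therefore track the leading direction by a randomized second-order update with a complex step size, at a cost of $O(1)$ products per block.

**Applications.** The count matters when accumulating a gain is cheaper than multiplying by it. One example is $G_t=\sum_i[y_t]_iA_i$ for fixed matrices $A_i$, where only the coefficients need to be summed. Another is data arriving at several machines, where each product is a round of communication.

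**Paper outline.** Section 2 introduces probes and shows that $\widetilde O(\sqrt T)$ evaluations of the sketch suffice. Section 3 proves the main upper bound and Section 4 the lower bounds. Section 5 discusses what remains open.

### 1.1 Related work

Matrix multiplicative weights attains optimal regret with a full eigendecomposition per round (Warmuth and Kuzmin, 2008). Allen-Zhu and Li (2017) and Carmon et al. (2019) replace it by low-rank sketches. The latter ask whether the previous action can be reused against an oblivious adversary.

The closest result is that of Buzaglo, Garber, Hazan and Shamir (2026). They show that Oja's algorithm with a random real step size has regret $O(\sqrt{T\log n\log T})$, using one product with each $G_t$. As they do, we view a product of updates as an analytic function of the step size, and we use an ensemble for high-probability bounds. Averaging such products over complex steps goes back to Sutter, Berta and Tomamichel (2017). We know of no earlier method with near-optimal regret and $o(T)$ products.

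For experts, observing $Q$ individual rounds gives regret $\Theta(T\sqrt{\log n/Q})$ (Cesa-Bianchi et al., 2005). Kanade, Liu and Radunović (2012) already use negative regret, earned in randomly chosen blocks, to offset the cost of batching. About $\sqrt T$ *switches* are known to suffice when every gain is observed (see Altschuler and Talwar, 2018), and parts (a) and (b) of Theorem 4 use a standard construction from that literature. Our random scale is in the spirit of multilevel Monte Carlo (Giles, 2008), and our second-order update is in the spirit of extragradient (Korpelevich, 1976).

### 1.2 Notation

Throughout, $n\ge2$ and arithmetic is exact. In the upper bounds we assume $0\preceq G_t\preceq I$, which loses nothing because $G\mapsto(G+I)/2$ halves the regret. We set $G_t=0$ for $t>T$.

For an interval $\mathcal I$ of rounds, write $G_{\mathcal I}=\sum_{t\in\mathcal I}G_t$. If $v$ is known when $\mathcal I$ begins, two products give $G_{\mathcal I}v$ when it ends. Complex vectors double this cost.

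A *state* is a complex positive semidefinite matrix $\rho=WW^*$ of unit trace. To play $\rho$ means to play $\operatorname{Re}\rho\in\Delta_n$, which has the same rewards. Sampling a column of $[\operatorname{Re}W,\operatorname{Im}W]$ by squared length gives a rank-1 action with the same expected rewards.

## 2 Probing the rank-1 sketch

We split the rounds into $K=\lceil T/B\rceil$ blocks of length $B=2^J$, where $J\ge1$. We omit the block index $b$ when the block is fixed.

### 2.1 The reward of a probe

Fix a block $\mathcal B$ and a state $\rho$. The centered gains $H_t^\rho=G_t-\langle G_t,\rho\rangle I$ have norm at most 1. Summing over dyadic subintervals of $\mathcal B$, define
$$E_j=\frac1B\sum_{|\mathcal I|=2^j}(H^\rho_{\mathcal I})^2,\qquad \mathcal E^\rho=E_J+\frac1J\sum_{j=0}^{J-1}E_j,\qquad V(\rho)=\langle\mathcal E^\rho,\rho\rangle .$$

A *probe* consists of a uniform $j\in\{0,\dots,J-1\}$ and a uniform dyadic subinterval of length $2^{j+1}$. Call its first half $\mathcal I$ and its second half $\mathcal I'$, and put
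$$\ell=2^j,\quad w=1-\frac j{2J},\quad A=\frac{H^\rho_{\mathcal I}}\ell,\quad A'=\frac{H^\rho_{\mathcal I'}}\ell,\quad P^\rho=Jw\ell\,A'A .$$
For a state $\pi$, let $\omega(\pi)=\operatorname{Im}\operatorname{tr}(\mathbb E[P^\rho]\,\pi)$. This is linear in $\pi$ and vanishes for real $\pi$. It does not depend on $\rho$, since recentering changes $A'A$ by a real symmetric matrix.

To *probe $\rho$ with strength $\zeta\in\mathbb C$* means to play $\rho$ throughout the block, except during $\mathcal I'$, where we play
$$\rho'=\frac{N\rho N^*}{\operatorname{tr}(N\rho N^*)},\qquad N=I+\zeta JwA .$$
This takes $O(\operatorname{rank}\rho)$ products. The extra reward over playing $\rho$ is $Z=\ell\langle A',\rho'\rangle$.

**Proposition 1.** *Let $\zeta=\alpha+i\beta$ with $\alpha\ge0$ and $|\zeta|\le1/(2J)$.*

1. *Reward: $\mathbb EZ\ge(\alpha-4J^2|\zeta|^2)V(\rho)-2\beta\,\omega(\rho)-3\alpha$.*
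2. *Fluctuation: $|Z|\le B$ and $\mathbb EZ^2\le9J^2|\zeta|^2B\,V(\rho)$.*
3. *Mixing: $V(\frac{\sigma+\pi}2)\ge\frac12V(\sigma)+\frac14\langle\mathcal E^\sigma,\pi\rangle$ for all states $\sigma,\pi$.*

The proof is in Section 2.3.

### 2.2 Regret of the probed sketch

Let $\bar{\mathsf p}(Y)=\mathbb E_u\log(u^Te^Yu)$. Carmon et al. (2019, Section 2.3) show that $\bar{\mathsf p}$ is a convex symmetric function of the eigenvalues of $Y$, and that
$$\bar{\mathsf p}(Y)\ge\lambda_{\max}(Y)-\log(4n).\tag{1}$$
Their smoothness bound involves the operator norm, which a probe cannot recover. We need a bound in terms of the sampled action itself.

**Lemma 1.** *For symmetric $Y$ and $D$, $\ \bar{\mathsf p}(Y+D)-\bar{\mathsf p}(Y)\le\mathbb E_u\log\langle e^D,\mathsf P_u(Y)\rangle$.*

*Proof.* The eigenvalues of $Y+D$ are majorized by those of $Y'=\log(e^{Y/2}e^De^{Y/2})$ (Araki, 1990; Ando and Hiai, 1994). Convex symmetric functions respect majorization, so $\bar{\mathsf p}(Y+D)\le\bar{\mathsf p}(Y')$. The right side of the lemma equals $\bar{\mathsf p}(Y')-\bar{\mathsf p}(Y)$. ∎

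**Theorem 1.** *Let $\eta=1/(16J^2B)$. In block $b$, draw a fresh $u_b$ and probe $\rho_b=\mathsf P_{u_b}(\eta S_{(b-1)B})$ with strength $1/(8J^2)$. Then*
$$\mathbb E\,\mathrm{Reg}\le16J^2B\log(4n)+\frac{3K}{8J^2}.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\tfrac1\eta\log\langle e^{\eta G_{\mathcal B}},\rho\rangle\le\langle G_{\mathcal B},\rho\rangle+\eta\langle(H^\rho_{\mathcal B})^2,\rho\rangle\le\langle G_{\mathcal B},\rho\rangle+\eta B\,V(\rho).$$
Proposition 1.1 gives $\eta BV(\rho)\le\mathbb EZ+3/(8J^2)$. By Lemma 1, the expected reward in each block is therefore at least the increment of $\bar{\mathsf p}(\eta S_t)/\eta$, minus $3/(8J^2)$. Sum over blocks, and use $\bar{\mathsf p}(0)=0$ and (1). ∎

Taking $BJ^2\asymp\sqrt{T/\log n}$ gives optimal regret from $\widetilde O(\sqrt T)$ evaluations of the sketch.

### 2.3 Analyzing the probe

The weights $w$ decrease with the scale so that the following sum leaves a surplus at each intermediate scale. That surplus pays the quadratic penalty.

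**Lemma 2.** *With $P=P^\rho$ and $\mathcal E=\mathcal E^\rho$,*
$$\mathbb E[\ell(A^2+A'^2)]\preceq2\mathcal E\qquad\text{and}\qquad\mathcal E-3I\preceq\mathbb E[P+P^T]\preceq2\mathcal E .$$

*Proof.* Given $j$, there are $B/(2\ell)$ equally likely intervals. Hence
$$\mathbb E[\ell(A^2+A'^2)\mid j]=2E_j,\qquad\mathbb E[\ell(A+A')^2\mid j]=2E_{j+1}.$$
The first identity gives the first claim. Subtracting it from the second gives
$$\mathbb E[P+P^T]=\sum_{j=0}^{J-1}\Big(2-\frac jJ\Big)(E_{j+1}-E_j)=\mathcal E+\frac1JE_J-\Big(2+\frac1J\Big)E_0 .$$
Finally, $0\preceq E_0\preceq I$ and $0\preceq E_J\preceq\mathcal E$. ∎

*Proof of Proposition 1.* Put $c=\zeta Jw$ and $s=\langle A^2,\rho\rangle$, so that $|c|\le\frac12$ and $s\le1$. Since $\langle A,\rho\rangle=\langle A',\rho\rangle=0$,
$$\frac Z\ell=\frac{p+q}{1+|c|^2s},\qquad p=2\operatorname{Re}\big(c\operatorname{tr}(A'A\rho)\big),\quad q=|c|^2\langle AA'A,\rho\rangle .$$
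We have $|p|\le2|c|\sqrt s\le1$ and $|q|\le|c|^2s$. Thus $|Z/\ell-p|\le2|c|^2s$, and
$$Z\ge\alpha\langle P+P^T,\rho\rangle-2\beta\operatorname{Im}\operatorname{tr}(P\rho)-2J^2|\zeta|^2\ell s .$$
Taking expectations and using Lemma 2 proves part 1. Part 2 follows from $|Z|\le\ell\le B/2$, $\ |Z|\le3|c|\ell\sqrt s$ and $\mathbb E[\ell s]\le2V(\rho)$.

For part 3, let $\rho=(\sigma+\pi)/2$ and $H=H^\sigma_{\mathcal I}$ for a dyadic $\mathcal I$. Then
$$\langle(H^\rho_{\mathcal I})^2,\rho\rangle=\langle H^2,\rho\rangle-\tfrac14\langle H,\pi\rangle^2\ge\tfrac12\langle H^2,\sigma\rangle+\tfrac14\langle H^2,\pi\rangle .$$
Sum these inequalities with the weights that define $\mathcal E$. ∎

## 3 A constant number of products per block

We now replace the sketch by a vector that is updated incrementally. Suppose each block $b$ comes with a real *reference* state $\sigma_b$, used only for centering. With an independent probe in each block, define
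$$M_b(z)=I+zD_b+z^2R_b,\qquad D_b=\frac1BH^{\sigma_b}_{\mathcal B_b},\quad R_b=\frac2BP_b^{\sigma_b}.$$
Since $\|D_b\|\le1$ and $\|R_b\|\le J$, the matrix $M_b(z)$ is invertible for $|z|\le1/(10J)$.

A *tracker* of radius $r\le1/(10J)$ draws a single step size $z=re^{i\phi}=a+iy$, where $\phi$ has density $\frac2\pi\cos^2\phi$ on $(-\frac\pi2,\frac\pi2)$. It also draws $u$ uniformly from the real unit sphere, and it sets
$$x_1=u,\qquad x_{b+1}=\frac{M_b(z)x_b}{\|M_b(z)x_b\|}.$$
The factors of $A'A$ occur in chronological order, so $Ax_b$ is known when $\mathcal I'$ begins. An update therefore takes $O(\operatorname{rank}\sigma_b)$ products, including those needed for centering.

### 3.1 Expected regret bounds

A tracker alone may have large regret. However, the excess has exactly the form that a probe recovers.

**Proposition 2.** *If the references are independent of the tracker's randomness, the expected regret of playing $x_bx_b^*$ in block $b$ is at most*
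$$\mathbb E\sum_{b=1}^K\Big(3r\,x_b^*\mathcal E_b^{\sigma_b}x_b-4y\,\omega_b(x_bx_b^*)\Big)+\frac{B\log(4n)}r+3rK .$$

We prove this in Section 3.3. The independence condition prevents a tracker from serving as its own reference. We get around it with a chain of increasingly coarse trackers, each centered by the next.

**Algorithm 1.** Given $B=2^J<T$, let $L$ be the least integer with $2^LB\ge T$.

1. Let tracker $L$ be a fixed real unit vector.
2. For each $0\le k<L$, run tracker $k$ with its own randomness, block length $2^kB$ and radius $r_k=1/(700(J+k)^2)$. Its reference is $\operatorname{Re}(x'x'^*)$, where $x'$ is the current vector of tracker $k+1$.
3. At the start, draw one index $k\in\{0,\dots,L-1\}$ with probability proportional to $4^{-k}$.
4. In each block of tracker $k$, let $x$ be its vector, $\sigma$ its reference and $y$ the imaginary part of its step size. Using an independent probe, probe $\rho=\frac12(xx^*+\sigma)$ with strength $\zeta=40r_k+4ic_ky$, where $c_0=\frac12$ and $c_k=\frac52$ for $k\ge1$.

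**Theorem 2.** *Algorithm 1 makes $O(T/B)$ products, stores $O(L)$ vectors, and satisfies*
$$\mathbb E\,\mathrm{Reg}=O\Big(BJ^2\log n+\frac T{BJ^2}\Big).$$

*Proof.* Tracker $k$ has $K_k\le2T/(2^kB)$ blocks. Its reference has rank at most 2, is constant on each of its blocks, and is independent of its randomness. This gives the resource bounds and lets us apply Proposition 2.

Condition on the index $k$, and write $r=r_k$. We have $|\zeta|^2\le1700r^2$, so $4(J+k)^2|\zeta|^2\le10r$. Moreover, $\omega(\rho)=\frac12\omega(xx^*)$, and $V(\rho)\ge\frac14x^*\mathcal E^\sigma x$ by Proposition 1.3. Proposition 1.1 now gives
$$\mathbb EZ\ge30rV(\rho)-4c_ky\,\omega(xx^*)-120r\ge c_k\big(3r\,x^*\mathcal E^\sigma x-4y\,\omega(xx^*)\big)-120r .$$
Let $\mathcal T_k$ be the expected regret of tracker $k$. Summing over blocks and using Proposition 2,
$$\mathbb E[\mathrm{Reg}\mid k]\le\big(\tfrac12-c_k\big)\mathcal T_k+\tfrac12\mathcal T_{k+1}+O\Big(2^kB(J+k)^2\log n+\frac{K_k}{J^2}\Big).$$
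Multiply by $4^{-k}$ and sum over $k$. The tracker terms telescope to $2\cdot4^{-L}\mathcal T_L\le2\cdot4^{-L}T\le2B$. The remaining terms sum to the stated order. ∎

**Corollary 1.** *There is a constant $C$ such that, for $\epsilon\le\frac12$ and $T\ge C\epsilon^{-2}\log n$, expected regret $\epsilon T$ is attainable with $O(\epsilon^{-1}\log n\log^2\frac1\epsilon)$ products. In particular, $O(\sqrt{T\log n}\log^2T)$ products give expected regret $O(\sqrt{T\log n})$.*

*Proof.* After rescaling $\epsilon$, it suffices to obtain regret $O(\epsilon T)$ when $\epsilon\le\frac18$ and $T\ge T_0=\lceil\epsilon^{-2}\log(4n)\rceil$. Merge every $\lceil T/T_0\rceil$ consecutive rounds into one round, whose gain is their average. Run Algorithm 1 for $T_0$ merged rounds, using the least $B=2^J$ with $BJ^2\ge1/\epsilon$. Then $BJ^2\le8/\epsilon$, so the regret is $\lceil T/T_0\rceil\cdot O(\epsilon T_0)=O(\epsilon T)$. The number of products is $O(T_0/B)=O(\epsilon^{-1}J^2\log n)$. ∎

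### 3.2 High-probability regret bounds

Regret can be negative, so an expected bound might hide large fluctuations. The saving survives in high probability, at a polylogarithmic price.

**Theorem 3.** *Let $B=2^J<T$, $\delta\in(0,\frac12)$ and $\Lambda=\log(nT/\delta)$. There is a player with rank-1 actions that makes $O(\Lambda^5T/B)$ products and, with probability at least $1-\delta$, has regret $O(\Lambda^5(B+T/B))$.*

For $B\asymp\sqrt T$, both quantities are $\widetilde O(\sqrt T)$. The proof is in Appendix A.

### 3.3 Analyzing the tracker

The random term $R_b$ makes the update nearly contractive, in mean square, when the step size is imaginary.

**Lemma 3.** *Let $x\in\mathbb C^n$ be a unit vector, let $\nu=x^*\mathcal E^\sigma x/B$, and let $z=a+iy$ satisfy $|z|\le1/(10J)$. Then $\mathbb E\|Rx\|^2\le4J^2\nu$, $\ \mathbb E\|Dx+zRx\|^2\le\frac32\nu$, and*
$$\mathbb E\|M(z)x\|^2\le1+\frac{2a}B\Big(x^*H^\sigma_{\mathcal B}x+3a\,x^*\mathcal E^\sigma x-4y\,\omega(xx^*)\Big)+y^2\Big(\frac6B-\frac\nu2\Big).\tag{2}$$

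*Proof.* Lemma 2 and $\ell\le B/2$ give
$$\mathbb E\|Rx\|^2\le4J^2B^{-2}\,\mathbb E[\ell^2\|Ax\|^2]\le4J^2\nu .$$
Also $\|Dx\|^2=x^*E_Jx/B\le\nu$, so Minkowski's inequality gives the second claim. Next, expand
$$\|M(z)x\|^2=1+2a\,x^*Dx+2\operatorname{Re}(z^2x^*Rx)+|z|^2\|Dx+zRx\|^2 .$$
The third term has expectation $(a^2-y^2)q-8ay\,\omega(xx^*)/B$, where $q=x^*\mathbb E[R+R^T]x$. By Lemma 2, $2\nu-6/B\le q\le4\nu$. Substituting these bounds yields (2). ∎

We also use Carleman's formula (Boas, 1954, Section 1.2), with its nonnegative sum over zeros discarded. For a real polynomial $f$ with $f(0)=1$, it gives
$$f'(0)\le\frac2{\pi r}\int_{-\pi/2}^{\pi/2}\log|f(re^{i\phi})|\cos\phi\,d\phi+\frac1\pi\int_{-r}^r\Big(\frac1{s^2}-\frac1{r^2}\Big)\log|f(is)|\,ds .\tag{3}$$
The first term on the right equals $\mathbb E_z[a^{-1}\log|f(z)|]$, which explains the law of the step size.

*Proof of Proposition 2.* Condition on the references. Let $v$ be a real unit top eigenvector of $S_T$, and put
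$$F(z)=M_K(z)\cdots M_1(z),\qquad f(z)=v^TF(z)v .$$
The polynomial $f$ depends on the probes, but not on the sampled $z$ or $u$. It satisfies $f(0)=1$ and
$$Bf'(0)=\lambda_{\max}(S_T)-\sum_b\langle G_{\mathcal B_b},\sigma_b\rangle .\tag{4}$$
We apply (3) for each outcome of the probes and take expectations.

On the imaginary axis, iterating (2) gives $\mathbb E\|F(is)v\|^2\le(1+6s^2/B)^K$. By Jensen's inequality, $\mathbb E\log|f(is)|\le3Ks^2/B$. The second term of (3) therefore has expectation at most $4rK/(\pi B)$.

On the arc, we apply (1) to $Y=\log\operatorname{Re}(F(z)^*F(z))$. Since $|f(z)|^2\le v^Te^Yv$, this gives
$$2\log|f(z)|\le\log(4n)+\mathbb E_u\log\|F(z)u\|^2=\log(4n)+\mathbb E_u\sum_b\log\|M_b(z)x_b\|^2 .$$
Using $\log t\le t-1$ and (2),
$$\mathbb E\frac{\log|f(z)|}a\le\frac1B\mathbb E\sum_b\Big(x_b^*H^{\sigma_b}_{\mathcal B_b}x_b+3r\,x_b^*\mathcal E_b^{\sigma_b}x_b-4y\,\omega_b(x_bx_b^*)\Big)+\frac{3K}B\mathbb E\frac{y^2}a+\frac{\log(4n)}2\mathbb E\frac1a .$$
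Direct integration gives $\mathbb E[1/a]=4/(\pi r)$ and $\mathbb E[y^2/a]=4r/(3\pi)$. Multiply by $B$ and compare with (4). The reference rewards cancel, and the additive terms total $\frac{2B\log(4n)}{\pi r}+\frac{8rK}\pi$. ∎

## 4 Lower bounds

The lower bounds hold for a stronger player, who may multiply a vector by *any linear combination of past gains* at unit cost. Here gains satisfy $\|G_t\|\le1$.

**Theorem 4.** *There are constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $T\ge\epsilon^{-2}\log n$. Suppose a player makes at most $Q$ products and has expected regret at most $\epsilon T$ on every gain sequence. Then:*

*(a) $Q\ge c\,\epsilon^{-1}\log n$, even if only diagonal gains are allowed.*

*(b) If the times of the products are fixed in advance, then $Q\ge c\,\epsilon^{-2}\log n$.*

*(c) If $2/\epsilon\le n\le e^{1/\epsilon}$, then $Q\ge c\,\epsilon^{-1}\log n\log\frac1\epsilon$.*

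By the calculation in the introduction, (a) is tight for diagonal gains. Part (c) thus shows that general gains are strictly harder.

Each construction works on a $k$-fold tensor product, padded with zeros to dimension $n$. There are $k$ phases, and each phase acts on its own tensor factor, so the top eigenvalues of the phases add. Gains are constant on *stretches* of $s$ rounds and zero in unused rounds.

*Proof of (a) and (b).* Let $k=\lfloor\log_2n\rfloor$ and $m=\lfloor1/(33\epsilon^2)\rfloor$. Each phase has $m$ stretches, with gains $\pm\operatorname{diag}(1,-1)$ and independent uniform signs. Khintchine's inequality gives $\mathbb E\lambda_{\max}(S_T)\ge sk\sqrt{m/2}$.

For (a), take $s=\lfloor T/(km)\rfloor$. Until the player makes a product inside a stretch, its behavior is independent of that stretch's sign. Its expected reward is therefore at most $sQ$. Hence
$$k\sqrt{m/2}-Q\le\epsilon T/s\le2\epsilon km\le k\sqrt{m/8},$$
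and $Q\ge k\sqrt{m/8}$.

For (b), suppose $Q\le km$ and take $s=\lfloor T/(2km)\rfloor$. Among $2km$ consecutive stretches, at least $km$ have no product in their interior. Use only those. The expected reward is zero, so the expected regret is at least $T/\sqrt{32m}>\epsilon T$, a contradiction. ∎

*Proof of (c).* We use a process with long memory, of which any one measurement predicts little, and we attach a quadratic penalty to bets on it. Set
$$N=\lceil\epsilon^{-1}\rceil,\quad h=\lceil\epsilon^{-1/2}\rceil,\quad k=\Big\lfloor\frac{\log n}{\log(N+1)}\Big\rfloor,\quad s=\Big\lfloor\frac T{kNh}\Big\rfloor,\quad\gamma=\frac{16\epsilon\sqrt{Nh}}{\log h}.$$
Each tensor factor has basis $e_0,\dots,e_N$. Each phase has $N$ windows of $h$ stretches. For window $i$, draw a fresh $\xi\sim\mathcal N(0,I_h)$. The gain in stretch $p$ of that window is
$$g_p(e_0e_i^T+e_ie_0^T)-\tfrac12e_ie_i^T,\qquad g_p=\gamma\sum_{l\le p}\frac{\xi_l}{p-l+1}.\tag{5}$$

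*Boundedness.* Each $g_p$ has variance $O(\sqrt\epsilon)$, and $kNh=O(\epsilon^{-5/2})$. For small $\epsilon$, all $|g_p|$ are therefore at most $\frac12$, except with probability at most $\epsilon^4$. Extend the player to the exceptional sequences in any way that respects its budget. The regret has $L^2$ norm at most $2T$, so
$$\mathbb E\,\mathrm{Reg}\le\epsilon T+2\epsilon^2T\le\tfrac52\epsilon skNh .$$

*The comparator.* In one phase, let $\bar g\in\operatorname{span}(e_1,\dots,e_N)$ collect the window sums $\sum_pg_p$. Its coordinates are independent centered Gaussians with variance
$$\gamma^2\sum_{l\le h}\Big(1+\frac12+\dots+\frac1l\Big)^2\ge\frac14\gamma^2h\log^2h .$$
Hence $\mathbb E\|\bar g\|\ge\frac14\gamma\sqrt{Nh}\log h=4\epsilon Nh$. The unit vector $(e_0+\bar g/\|\bar g\|)/\sqrt2$ earns $s(\|\bar g\|-h/4)$ in that phase. Therefore $\mathbb E\lambda_{\max}(S_T)\ge\frac{15}4\epsilon skNh$.

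*The player.* Fix a window, and condition on the player's random seed and on all earlier windows. Each product in this window is determined by one linear form in $\xi$, whose value we reveal to the player. Orthonormalize these forms in order, dropping redundant ones, to get $q_1,q_2,\dots$. The vector $q_j$ is supported on $\{1,\dots,p_j\}$, where $p_j$ is the stretch of the last round completed before that product.

Given the history before it, each value $\langle q_j,\xi\rangle$ is standard normal. If round $t$ lies in stretch $p$, the posterior mean of $g_p$ is
$$\hat g_t=\gamma\sum_{j\text{ before }t}\langle q_j,\xi\rangle\,\kappa_{jp},\qquad\kappa_{jp}=\sum_{l\le p_j}\frac{[q_j]_l}{(p-p_j)+(p_j-l)+1}.$$
The summands are martingale differences. The Hilbert matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$, so $\sum_{p\ge p_j}\kappa_{jp}^2\le\pi^2$. Summing over rounds and windows gives $\mathbb E\sum_t\hat g_t^2\le\pi^2\gamma^2sQ$.

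Since $2\hat gx_0x_i-\frac12x_i^2\le2\hat g^2x_0^2$, the posterior mean of the gain (5) is at most $2\hat g_t^2I$. The player's expected reward is thus at most $2\pi^2\gamma^2sQ$.

The three estimates give $2\pi^2\gamma^2Q\ge\epsilon kNh$, that is, $Q\ge k\log^2h/(512\pi^2\epsilon)$. ∎

## 5 Discussion

The exponent of $\epsilon$ is now determined for oblivious adversaries. Two limitations remain.

**The last logarithm.** Corollary 1 and Theorem 4(c) differ by a factor $\log(1/\epsilon)$, and we do not know which is tight. The upper bound loses one logarithm to the choice of scale and one to the size of the bet. The lower bound gains both, but gives one back because each phase needs dimension $1/\epsilon$.

**Adaptive adversaries.** Our guarantees need the adversary not to react to probes. The proof of Theorem 1 allows gains that are chosen one block at a time, while Theorems 2 and 3 use Assumption 1 in full. In particular, they do not speed up the semidefinite programming algorithm of Carmon et al. (2019), whose gains respond to every action.

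## Appendix A. High-probability regret bounds

We prove Theorem 3. For a large constant $C$, set
$$L=\lceil C\log(T/\delta)\rceil,\quad\delta'=\frac\delta{6L},\quad r=\frac1{448J^3},\quad a_0=\frac r{16L},\quad m=\lceil16L^2\log(1/\delta')\rceil .$$
Let $s_i=\frac r2(1+i/L)$. To draw a step size, choose $i\in\{1,\dots,L\}$ uniformly, and then choose $z$ uniformly on the arc $\{|z|=s_i,\ \operatorname{Re}z\ge a_0\}$. Fix the references, and let $F$, $f$ and $v$ be as in Section 3.3.

**Lemma 4.** *With probability at least $1-\delta'$ over the probes,*
$$\frac1\pi\int_{-2r}^{2r}\frac{\log_+|f(is)|}{s^2}\,ds\le\Gamma:=r\Big(\frac{6K}B+72J^2\log\frac2{\delta'}\Big).\tag{6}$$

*Proof.* Fix $s\ne0$ with $|s|\le2r$. For a unit vector $x$, let
$$\Xi=\frac{\|M(is)x\|^2-1}{s^2}=\|Dx+isRx\|^2-2\operatorname{Re}x^*Rx .$$
Then $|\Xi|\le1.1\|Dx+isRx\|+2\|Rx\|\le4J$. Lemma 3 gives $\mathbb E\Xi\le6/B-\nu/2$ and $\mathbb E\Xi^2\le36J^2\nu$. For $\theta=1/(72J^2)$, it follows that
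$$\mathbb Ee^{\theta\Xi}\le1+\theta\,\mathbb E\Xi+\theta^2\mathbb E\Xi^2\le e^{6\theta/B}.$$
Iterating over blocks shows that $\psi(s)=s^{-2}\log_+\|F(is)v\|^2$ satisfies $\mathbb Ee^{\theta\psi(s)}\le2e^{6\theta K/B}$. By Jensen's inequality, the same bound holds for the average $\bar\psi$ of $\psi$ over $[-2r,2r]$. The left side of (6) is at most $r\bar\psi$, so Markov's inequality completes the proof. ∎

The next lemma is a simple form of the classical Carleman–Tsuji estimate for the set where a subharmonic function is positive.

**Lemma 5.** *If (6) holds, then with probability at least $1/(16L^2)$ over $z$,*
$$\log|f(z)|\ge(f'(0)-\Gamma-1)\operatorname{Re}z .$$

*Proof.* Let $U\ge0$ be the Poisson integral, in the right half-plane, of $\log_+|f(is)|\,\mathbf 1\{|s|\le2r\}$. By (6), $U(a)\le\Gamma a$ for real $a>0$. Define
$$h(z)=\big[\log|f(z)|-(f'(0)-\Gamma-1)\operatorname{Re}z-U(z)\big]_+$$
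for $\operatorname{Re}z>0$, and $h=0$ elsewhere. Then $h$ is continuous and subharmonic on $|z|<2r$, and $\liminf_{a\downarrow0}h(a)/a\ge1$.

Let $\mu(s)=\max_{|z|=s}h(z)$. The maximum principle on a half-disc gives $h(a)\le\mu(s)\frac4\pi\arctan(a/s)$. Letting $a\downarrow0$ shows that $\mu(r/2)\ge r/3$. On the other hand, $\log|f(z)|\le2K|z|$ for $|z|\le r$, and $|f'(0)|\le K$. Hence $\mu(r)\le(3K+\Gamma+1)r$.

For $C$ large, these bounds give $\mu(r)\le2^L\mu(r/2)$. So $\mu(s_i)\le2\mu(s_{i-1})$ for some $i$. Let $p$ be the fraction of the circle $|z|=s_i$ on which $h>0$. The Poisson kernel of that circle is at most $4L$ at radius $s_{i-1}$, so $\mu(s_{i-1})\le4Lp\,\mu(s_i)$. Thus $p\ge1/(8L)$.

The points with $0<\operatorname{Re}z<a_0$ make up at most $a_0/r=1/(16L)$ of the circle. This index $i$ is drawn with probability $1/L$, and the claim follows. ∎

*Proof of Theorem 3.*

**One layer.** Run $m$ trackers with common references and probes, and with independent pairs $(z_i,u_i)$. Write $a_i=\operatorname{Re}z_i$, and define
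$$W_b=\sum_{i=1}^m\|M_b(z_i)\cdots M_1(z_i)u_i\|^{2a_0/a_i},\qquad W_0=m .$$
Let $\pi_b$ be the mixture of the trackers' states in block $b$, weighted by their shares of $W_{b-1}$.

Lemma 2 gives $|\omega(xx^*)|\le J\,\mathbb E[\ell\|Ax\|\|A'x\|]\le J\,x^*\mathcal E^\sigma x$. Combining this with (2) and the inequality $t^\kappa\le1+\kappa(t-1)$ for $\kappa\in(0,1]$, we get
$$\mathbb E\Big[\frac{W_b}{W_{b-1}}\,\Big|\,\text{past}\Big]\le e^{\chi_b},\qquad\chi_b=\frac{2a_0}B\big\langle H^{\sigma_b}_{\mathcal B_b}+7rJ\mathcal E_b^{\sigma_b},\pi_b\big\rangle+\frac{6r^2}B .$$
By Markov's inequality, $\log W_K\le\log(m/\delta')+\sum_b\chi_b$ except with probability $\delta'$.

By Lemmas 4 and 5, some $z_i$ satisfies the conclusion of Lemma 5, except with probability $2\delta'$. Take the first such $i$. Except with probability $\delta'$, the squared overlap of $u_i$ with a top eigenvector of $\operatorname{Re}(F(z_i)^*F(z_i))$ is at least $\delta'^2/n$. In that case $\|F(z_i)u_i\|^2\ge|f(z_i)|^2\delta'^2/n$, and so
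$$\log W_K\ge2a_0(f'(0)-\Gamma-1)-\log(n/\delta'^2).$$
Comparing the two bounds on $\log W_K$ and using (4), with probability at least $1-4\delta'$,
$$\sum_b\big\langle G_{\mathcal B_b}+7rJ\mathcal E_b^{\sigma_b},\pi_b\big\rangle\ge\lambda_{\max}(S_T)-\mathcal R,\tag{7}$$
where
$$\mathcal R=B(\Gamma+1)+\frac B{2a_0}\log\frac{mn}{\delta'^3}+\frac{3r^2K}{a_0}=O(B\Lambda^5+K\Lambda).$$

**Stacking layers.** Let $\rho^0$ be a fixed real rank-1 state. For $k=1,\dots,L$, run a layer with fresh randomness and references $\rho_b^{k-1}$. Call its mixtures $\pi_b^k$, and set $\rho_b^k=\frac12(\rho_b^{k-1}+\operatorname{Re}\pi_b^k)$. Define
$$\Phi_k=\sum_b\Big(\langle G_{\mathcal B_b},\rho_b^k\rangle+\frac{V_b(\rho_b^k)}{32J^2}\Big).$$
Since $14rJ=1/(32J^2)$, Proposition 1.3 and (7) give
$$\Phi_k\ge\tfrac12\Phi_{k-1}+\tfrac12\big(\lambda_{\max}(S_T)-\mathcal R\big).$$
As $\Phi_0\ge0$, we obtain $\Phi_L\ge\lambda_{\max}(S_T)-\mathcal R-2^{-L}T$, and $2^{-L}T\le1$.

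**Playing.** In block $b$, probe $\rho_b^L$ with strength $1/(8J^2)$, using an independent probe. For $\theta=1/(5B)$, parts 1 and 2 of Proposition 1 give
$$\mathbb Ee^{-\theta Z_b}\le\exp\big(-\theta\,\mathbb EZ_b+\theta^2\mathbb EZ_b^2\big)\le\exp\Big(\theta-\frac{\theta V_b(\rho_b^L)}{32J^2}\Big).$$
The total reward is therefore at least $\Phi_L-K-5B\log(1/\delta')$, except with probability $\delta'$. Sampling a fresh rank-1 action in each round loses at most $\sqrt{T\log(1/\delta')}$ more, except with probability $\delta'$, by Hoeffding's inequality. The total failure probability is at most $(4L+2)\delta'\le\delta$.

Finally, there are $Lm$ trackers. Each needs $O(L)$ products per block, for its own update, the centering of later layers and the final probe. The total is $O(L^2mK)=O(\Lambda^5T/B)$. ∎
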